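# A Direct Proof of Well-Posedness for Monotone Linear Graphon-Aggregated FBSDEs, with an Application to Leader-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Chen and Shi that a linear graphon-aggregated forward-backward stochastic differential equation, with bounded coefficients satisfying a monotonicity condition, has a unique solution and an $L^2$ estimate. The method of continuation is replaced by one use of Itô's formula and one use of the Lax–Milgram theorem. Stability in the graphon follows. We then consider their leader-follower game under their assumptions (A1)–(A3), with ties resolved in the leader's favour. A Stackelberg-Nash equilibrium exists whenever the followers have a Nash equilibrium for at least one control of the leader, and this holds under the hypotheses of their equilibrium theorem. An example shows that their formula for the leader's control is incorrect, and we replace it.

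## 1 Introduction

Mean-field games [10, 13] describe large populations of interchangeable players. When the players interact through a dense network, the population average is replaced by an average weighted by a graphon [15], which leads to graphon games [1, 4]. Hierarchical decisions in stochastic *linear-quadratic* (LQ) models were studied by Yong [22], and by Moon and Başar [17] for many followers. Chen and Shi [5] combined these two structures, and later allowed state-level coupling and indefinite weights [6].

The analysis in [5] rests on a well-posedness theorem, [5, Theorem 5.1], for the *forward-backward stochastic differential equation* (FBSDE)

$$
\begin{cases}
dX=(\mathcal A^2\theta+b)\,dt+(\mathcal A^3\theta+\sigma)\,dW,& X_0=\xi,\\
dY=(\mathcal A^1\theta+g)\,dt+Z\,dW,& Y_T=\Gamma X_T+h.
\end{cases}\tag{1.1}
$$

Here $\theta=(X,Y,Z)$, and the bounded linear operators $\mathcal A=(\mathcal A^1,\mathcal A^2,\mathcal A^3)$ and $\Gamma$ contain the graphon terms. The monotonicity condition gives $\langle\mathcal A\theta,\theta\rangle\le-K_1\|\theta\|^2$ and $\Gamma\ge0$. The proof in [5] follows the continuation method of Hu and Peng [9], Yong [21] and Peng and Wu [18]. It solves a model equation, establishes auxiliary estimates, and moves along a family of equations in steps of uniform length. The nonlinear extension in [7] also uses continuation.

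Our argument is as follows. If the two drifts and the forward diffusion coefficient are prescribed, the system is solved by an integral and a conditional expectation. By Itô's formula, the resulting solution operator $S$ is nonnegative. Equation (1.1) reads $\theta-S\mathcal A\theta=\theta_0$, and

$$
\langle\theta-S\mathcal A\theta,\,-\mathcal A\theta\rangle\ge K_1\|\theta\|^2 .\tag{1.2}
$$

Hence the Lax–Milgram theorem applies.

This idea has precedents. An equation of the form $\theta-S\mathcal A\theta=\theta_0$ is of Hammerstein type, and its treatment by monotonicity is classical; see Dolph and Minty [8] and Brézis and Browder [3]. The closest work we know is Keyworth [12, Lemma 5.7]. He uses the pairing (1.2), followed by the closed range theorem, to solve the affine system from which his continuation argument starts. In that system the forward equation has no diffusion, its drift depends only on the backward variable, and the backward drift depends only on the forward variable. Meynard [16] uses monotone operators on spaces of adapted processes to design algorithms for FBSDEs with additive noise. Neither setting includes (1.1). The point here is that, when all three coefficients are prescribed at once, $S$ remains nonnegative and every coupling in the dynamics is absorbed into $\mathcal A$.

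The results are as follows.

(1) The main result, Theorem 5.1, is [5, Theorem 5.1] at full strength: existence, uniqueness and the estimate, under the boundedness and monotonicity conditions (S1) and (S2). The proof needs no family of equations, no Gronwall argument and no solvability theorem for SDEs or BSDEs. Under the same conditions, Theorem 5.2 gives stability in the operator norm of the graphon.

(2) Under (A1)–(A3), with ties resolved in the leader's favour, a Stackelberg-Nash equilibrium exists if and only if some control of the leader admits a Nash equilibrium of the followers (Theorem 4.2). This recovers the existence assertion and the followers' formula of [5, Theorem 4.8].

(3) The leader's formula in [5, Theorem 4.8] is false as printed (Example 4.2). Theorems 4.2 and 4.3 replace it, the latter under the constant-degree condition (A4). All references to [5] are to its January 2026 version.

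Sections 2 and 3 fix the setting, and Section 4 treats the game. Section 5 proves the main theorem and can be read directly after Section 3.1.

## 2 Preliminaries

### 2.1 Graphon theory

Let $(I,\mathcal I,\lambda)$ be the probability space of indices, and write $L^2_{\mathcal I}=L^2(I,\mathcal I,\lambda)$. A graphon is a symmetric measurable function $G:I\times I\to[0,1]$. It acts on $L^2_{\mathcal I}$ by

$$Gx^u=\int_I G(u,v)x^v\,\lambda(dv).$$

For any bounded kernel, the Cauchy–Schwarz inequality gives $\|G\|_{\rm op}\le\|G\|_{L^2(\lambda\otimes\lambda)}\le\|G\|_\infty$.

### 2.2 Rich Fubini extension

As in [1, 5], we work on a complete rich Fubini extension $(\Omega\times I,\mathcal F\boxtimes\mathcal I,P\boxtimes\lambda)$; see [19, 20]. This is an extension of the product space on which Fubini's theorem still holds. It carries a measurable, essentially pairwise independent family $(x_0^u,W^u)_{u\in I}$, where $x_0$ is square integrable and $W^u$ is a one-dimensional Brownian motion independent of $x_0^u$. Expectations under $P$ and $P\boxtimes\lambda$ are denoted by $\mathbb E$ and $\mathbb E^\boxtimes$.

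We use Sun's exact law of large numbers [19]: if $\xi$ is square integrable and essentially pairwise independent, then $\int_J\xi^u\lambda(du)=\int_J\mathbb E\xi^u\lambda(du)$ almost surely, for each $J\in\mathcal I$.

Let $\mathcal F^u_t$ be the completed filtration generated by $(x_0^u,W^u)$ on $\Omega$. Let $\mathcal G_t$ be the completed filtration generated by $(u,x_0,W)$ on $\Omega\times I$. The next lemma justifies treating the continuum of equations as a single equation, as is also done in [5].

**Lemma 2.1.**

(1) *$W$ is a $\mathcal G$-Brownian motion, and every square-integrable $\mathcal G$-martingale is its initial value plus a stochastic integral against $W$.*

(2) *A square-integrable $\xi$ is $\mathcal G_t$-measurable if and only if $\xi^u$ is $\mathcal F_t^u$-measurable for a.e. $u$.*

(3) *If $\xi\in L^2(\mathcal G_T)$, then almost surely $G\xi=G(\mathbb E\xi)$ in $L^2_{\mathcal I}$. Thus $G$ maps $L^2(\mathcal G_T)$ into $L^2(\mathcal G_0)$ with norm at most $\|G\|_{\rm op}$.*

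*Proof.* (1) By Fubini's theorem, $W$ has Wiener law and is independent of $(u,x_0)$. Martingale representation holds for a Brownian filtration with an independent initial $\sigma$-algebra [11, Section III.4].

(2) Necessity follows by taking sections. For sufficiency, put $\eta=\xi-\mathbb E^\boxtimes[\xi\mid\mathcal G_t]$. Let $O$ run through a countable algebra generating the Borel sets for $(x_0,W_{\cdot\wedge t})$. For every $J\in\mathcal I$,

$$\int_J\mathbb E\big[\eta^u1_O(x_0^u,W^u_{\cdot\wedge t})\big]\lambda(du)=0 .$$

So for a.e. $u$ the integrand vanishes for all $O$. Since $\eta^u$ is $\mathcal F_t^u$-measurable, $\eta^u=0$.

(3) By (2), $\xi$ is essentially pairwise independent. For linear combinations of indicators of rectangles, the identity is therefore the exact law of large numbers. These kernels are dense in $L^2(\lambda\otimes\lambda)$, which gives the general case. The norm bound follows from Jensen's inequality. ∎

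Stochastic integrals against $W$ agree with those against $W^u$ for a.e. $u$. This is clear for simple integrands and extends by the Itô isometry.

## 3 Problem formulation

### 3.1 Notations

Fix $T>0$. Processes are identified up to null sets, and matrix norms are operator norms. Let $\mathbb H^2$ be the Hilbert space of $\mathcal G$-progressive processes, of any fixed dimension, with

$$\langle v,v'\rangle=\mathbb E^\boxtimes\int_0^Tv_t^\top v_t'\,dt,\qquad \|v\|^2=\langle v,v\rangle .$$

Let $\mathbb S^2$ consist of the continuous adapted processes with $\mathbb E^\boxtimes\sup_t|X_t|^2<\infty$. By Lemma 2.1, these are the spaces $\mathbb H^2_\boxtimes$ and $\mathbb S^2_\boxtimes$ of [5], and $G$ is bounded on $\mathbb H^2$.

### 3.2 Formulation of the problem

We omit time arguments and the followers' superscript $f$ used in [5]. With $M=\int_IX^u\lambda(du)$, the states satisfy

$$
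\begin{cases}
dX^u=(AX^u+B\alpha^u+C\,GX^u+b)\,dt+(DX^u+E\alpha^u+F\,GX^u+\sigma)\,dW^u,\\
dX^l=(A^lX^l+B^l\alpha^l+C^lM+b^l)\,dt+(D^lX^l+E^l\alpha^l+F^lM+\sigma^l)\,dW^l,\\
X_0^u=x_0^u,\qquad X_0^l=x_0^l .
\end{cases}\tag{3.1}
$$

Here $x_0^l$ is square integrable and independent of the Brownian motion $W^l$, and $(x_0^l,W^l)$ is independent of each $(x_0^u,W^u)$. The followers use $\alpha\in\mathbb H^2$. The leader uses a square-integrable control $\alpha^l$ adapted to $(x_0^l,W^l)$.

With $U^u=(X^u,GX^u,X^l)$ and $U^l=(X^l,M)$, the costs are

$$
J^u=\tfrac12\mathbb E\Big[\int_0^T\big(U^{u\top}QU^u+\alpha^{u\top}R\alpha^u\big)dt+U_T^{u\top}HU_T^u\Big],
$$

$$
J^l=\tfrac12\mathbb E\Big[\int_0^T\big(U^{l\top}Q^lU^l+\alpha^{l\top}R^l\alpha^l\big)dt+U_T^{l\top}H^lU_T^l\Big].
$$

Blocks of the weights are written $Q^{ij}$, $H^{l,ij}$, and so on. The assumptions are those of [5].

**(A1)** All coefficients are deterministic. The matrices are bounded, $b,\sigma,b^l,\sigma^l$ are square integrable, and $Q,H,Q^l,H^l$ are positive semidefinite.

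**(A2)** $E,R,E^l,R^l$ are continuous, and $R,R^l$ are positive definite.

**(A3)** For some $\kappa>0$, with $\rho=\sup_t(|Q_t^{12}|+|C_t|+|F_t|)$,

$$
Q^{11}\ge\kappa,\qquad \binom BE R^{-1}\binom BE^{\!\top}\ge\kappa,\qquad(1+3\|G\|_\infty)\rho<2\kappa .
$$

Moreover, $\int_Ix^{u\top}H^{12}Gx^u\lambda(du)\ge0$ for all $x\in L^2_{\mathcal I}$.

**(A4)** There is a constant $c$ with $\int_IG(u,v)\lambda(dv)=c$ for all $u$.

Since $G$ is bounded, Picard iteration gives a unique solution of (3.1). By Lemma 2.1, $GX$ and $M$ are deterministic. Hence $X^l$ is independent of each $\mathcal F_T^u$.

**Definition 3.1.** A profile $\alpha$ is a *Nash equilibrium for* $\alpha^l$ if no follower $u$ can lower $J^u$ by changing $\alpha^u$ alone. Let $\mathcal E$ be the set of such pairs $(\alpha^l,\alpha)$. A *Stackelberg-Nash equilibrium* is a minimizer of $J^l$ on $\mathcal E$.

It suffices to check the Nash property for a.e. $u$, since followers in a null set affect nobody and can be given their best replies. If each $\alpha^l$ has exactly one Nash equilibrium, Definition 3.1 is the definition in [5]. Otherwise it resolves ties in the leader's favour.

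## 4 Solving the Stackelberg game

Under (A1) and (A2), the Riccati equation

$$
\dot P+PA+A^\top P+D^\top PD+Q^{11}-\Theta^\top\Sigma\Theta=0,\qquad P_T=H^{11},
$$

where $\Sigma=R+E^\top PE$ and $\Theta=-\Sigma^{-1}(B^\top P+E^\top PD)$, has a unique solution $P\ge0$ [24, Chapter 6, Theorem 7.2]. Define $P^l,\Sigma^l,\Theta^l$ in the same way from the leader's coefficients.

### 4.1 The followers' problem

For a continuous deterministic function $m$, which stands for $\mathbb EX^l$, consider

$$
\begin{cases}
dX=(AX+B\alpha+C\,GX+b)\,dt+(DX+E\alpha+F\,GX+\sigma)\,dW,\\
dp=-(A^\top p+D^\top q+Q^{11}X+Q^{12}GX+Q^{13}m)\,dt+q\,dW,\\
X_0=x_0,\qquad p_T=H^{11}X_T+H^{12}GX_T+H^{13}m_T,\\
\alpha=-R^{-1}(B^\top p+E^\top q).
\end{cases}\tag{4.1}
$$

**Theorem 4.1.** *Assume (A1)–(A3).*

(1) *System (4.1) has a unique solution. Write $\alpha[m]$ for its control and $M[m]=\mathbb E^\boxtimes X$. The map $m\mapsto M[m]$ is affine and continuous in the supremum norm.*

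(2) *The Nash equilibria for $\alpha^l$ are exactly the profiles $\alpha[m]$ for which, with $a=\mathbb E\alpha^l$,*

$$
\dot m=A^lm+B^la+C^lM[m]+b^l,\qquad m_0=\mathbb Ex_0^l .\tag{4.2}
$$

*In that case $m=\mathbb EX^l$.*

(3) *The control has the feedback form*

$$
\alpha[m]=\Theta X-\Sigma^{-1}\big(B^\top\varphi+E^\top P(F\,GX+\sigma)\big),\tag{4.3}
$$

*where $\varphi$ is deterministic, $\varphi_T=H^{12}GX_T+H^{13}m_T$, and*

$$
-\dot\varphi=(A+B\Theta)^\top\varphi+(D+E\Theta)^\top P(F\,GX+\sigma)+P(C\,GX+b)+Q^{12}GX+Q^{13}m .\tag{4.4}
$$

*Proof.* (1) We apply Theorem 5.1. For (4.1), the integrand in (5.1) is

$$
-x^\top Q^{11}x-|R^{-1/2}(B^\top y+E^\top z)|^2+(-x^\top Q^{12}+y^\top C+z^\top F)\,Gx .
$$

So (5.1) holds with $K_1=\kappa-\rho\|G\|_\infty$. This constant is positive because $\|G\|_\infty\le(1+3\|G\|_\infty)/2$. Condition (5.2) follows from $H^{11}\ge0$ and (A3). Continuity in $m$ follows from (5.3).

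(2) One follower's deviation does not change $GX$ or $X^l$. By independence, replacing $X^l$ by $m=\mathbb EX^l$ changes $J^u$ only by a constant. The cost is convex in $\alpha^u$, and Itô's formula identifies its gradient as $R\alpha^u+B^\top p^u+E^\top q^u$, with $(p,q)$ given by the backward equation in (4.1). Thus $\alpha$ is a Nash equilibrium exactly when $\alpha=\alpha[\mathbb EX^l]$.

Taking expectations in (3.1) then gives (4.2). Conversely, suppose $m$ solves (4.2) and the followers play $\alpha[m]$. Then $m$ and $\mathbb EX^l$ solve the same linear initial value problem, so they coincide.

(3) Put $\varphi=p-PX$ and $\zeta=q-P(DX+E\alpha+F\,GX+\sigma)$. The last line of (4.1) becomes (4.3) with the extra term $-\Sigma^{-1}E^\top\zeta$. By Itô's formula and the Riccati equation,

$$d\varphi=-\big[f+(D+E\Theta)^\top\zeta\big]dt+\zeta\,dW,$$

where $f$ is the right side of (4.4). For each $u$, this is a linear backward equation with deterministic coefficients and data. Hence $\zeta=0$ and $\varphi$ is deterministic. ∎

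If $C^l=0$, or if $Q^{13}$ and $H^{13}$ vanish, then (4.2) is an ordinary initial value problem. Every $\alpha^l$ then has exactly one Nash equilibrium.

### 4.2 The leader's problem

Let $\mathcal C$ be the set of pairs $(a,m)\in L^2(0,T)\times C[0,T]$ satisfying (4.2). Put $M=M[m]$, $w=(m,M)$ and $s=D^lm+F^lM+E^la+\sigma^l$. Define

$$
\ell(t,w,a)=\tfrac12\big(w^\top Q^lw+a^\top R^la+s^\top P^ls\big),\qquad
j(a,m)=\int_0^T\ell\,dt+\tfrac12w_T^\top H^lw_T .
$$

**Theorem 4.2.** *Assume (A1)–(A3). A Stackelberg-Nash equilibrium exists if and only if $\mathcal E\ne\emptyset$. The equilibria are exactly the pairs*

$$
\alpha^l=a+\Theta^l(X^l-m),\qquad\alpha=\alpha[m],\tag{4.5}
$$

*where $(a,m)$ minimizes $j$ on $\mathcal C$. The leader's equilibrium control is unique.*

*Proof.* We separate means from fluctuations, as is usual in mean-field LQ control [23]. For a pair in $\mathcal E$, the centred processes $\tilde X=X^l-m$ and $\tilde\alpha=\alpha^l-a$ satisfy

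$$d\tilde X=(A^l\tilde X+B^l\tilde\alpha)\,dt+(D^l\tilde X+E^l\tilde\alpha+s)\,dW^l .$$

Apply Itô's formula to $\tilde X^\top P^l\tilde X$. The cross terms with the deterministic function $s$ have mean zero, so

$$
J^l=j(a,m)+\tfrac12\mathbb E\big[\tilde X_0^\top P_0^l\tilde X_0\big]+\tfrac12\mathbb E\int_0^T\big|(\Sigma^l)^{1/2}(\tilde\alpha-\Theta^l\tilde X)\big|^2dt .
$$

For any $(a,m)\in\mathcal C$, the feedback $\tilde\alpha=\Theta^l\tilde X$ has mean zero and makes the last term vanish. This proves the description (4.5).

Suppose $\mathcal E\neq\emptyset$, so that $\mathcal C\ne\emptyset$. In integral form, (4.2) reads $(\mathrm{id}-\mathcal K)m=\mathcal Ba+m^0$. Here $\mathcal B$ is bounded, and $\mathcal K$ is compact on $C[0,T]$ by the Arzelà–Ascoli theorem. Hence $\mathrm{id}-\mathcal K$ has closed range and finite-dimensional kernel $\mathcal N$ [2, Theorem 6.6]. It follows that

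$$\mathcal C=\{(a,m(a)+k):a\in\mathcal V,\ k\in\mathcal N\},$$

where $\mathcal V$ is a closed affine set and $m(\cdot)$ is continuous and affine.

Now $2j$ is the squared Hilbert norm of the continuous affine map

$$\Psi(a,m)=\big((R^l)^{1/2}a,\ (Q^l)^{1/2}w,\ (P^l)^{1/2}s,\ (H^l)^{1/2}w_T\big).$$

The set $\{\Psi(a,m(a)):a\in\mathcal V\}$ is closed, because convergence of the first component forces convergence of $a$. Adding a finite-dimensional subspace keeps it closed. Thus $\Psi(\mathcal C)$ is a closed affine set and has a point of least norm.

Finally, $\mathcal E$ is convex, and $J^l$ is the sum of a convex function and a strictly convex function of $\alpha^l$. So $\alpha^l$ is unique. ∎

### 4.3 Stackelberg-Nash equilibrium

Under (A4), the pair $(a,m)$ is determined by a finite-dimensional system. Put $\bar s=cFM+\sigma$ and $\Lambda=(H^{13},cH^{12})$, and define

$$
f_1=\begin{pmatrix}A^lm+B^la+C^lM+b^l\\(A+B\Theta+cC)M-B\Sigma^{-1}(B^\top N+E^\top P\bar s)+b\end{pmatrix},
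$$

$$
f_2=-\big[(A+B\Theta)^\top N+(D+E\Theta)^\top P\bar s+P(cCM+b)+cQ^{12}M+Q^{13}m\big].
$$

Treat $w=(m,M)$ and $N$ as unknowns, and set $\mathcal H=\ell+y^\top f_1+\psi^\top f_2$.

**Theorem 4.3.** *Assume (A1)–(A4). Then $(a,m)\in\mathcal C$ if and only if, for some $(M,N)$,*

$$
\dot w=f_1,\qquad\dot N=f_2,\qquad w_0=(\mathbb Ex_0^l,\mathbb E^\boxtimes x_0),\qquad N_T=\Lambda w_T .\tag{4.6}
$$

*Such a pair minimizes $j$ if and only if, in addition, there are $(y,\psi)$ with*

$$
\dot y=-\partial_w\mathcal H,\quad\dot\psi=-\partial_N\mathcal H,\quad\partial_a\mathcal H=0,\quad\psi_0=0,\quad y_T=H^lw_T-\Lambda^\top\psi_T .\tag{4.7}
$$

*Proof.* By (A4) and symmetry, $\int_IGX^u\lambda(du)=cM$. Averaging the state equation and (4.4) shows that $M[m]$ and $N=\int_I\varphi^u\lambda(du)$ satisfy the equations for $(M,N)$ in (4.6).

For given $m$, those equations have no other solution. Indeed, let $(M,N)$ solve their homogeneous version. Solve the homogeneous state equation from $X_0=0$ under the feedback (4.3), with $cM$ in place of $GX$ and $N$ in place of $\varphi$. Then $\mathbb EX^u=M$, so $GX=cM$. Reversing the computation in Theorem 4.1(3), the triple $(X,\,PX+N,\,P(DX+E\alpha+cFM))$ solves (4.1) with zero data. It vanishes by Theorem 5.1, so $M=N=0$. This proves the first assertion.

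The constraint (4.6) is affine on $(a,w,N)\in L^2\times W^{1,2}\times W^{1,2}$. Since linear initial value problems are solvable, its linear part has range of finite codimension, and this range is therefore closed. By convexity, a feasible point minimizes $j$ exactly when the derivative of $j$ vanishes on the kernel of that linear part. Equivalently, the derivative lies in the range of the adjoint. Integration by parts turns this condition into (4.7). ∎

**Corollary 4.1.** *Under the hypotheses of [5, Theorem 4.8], namely (A1)–(A4) and the solvability and invertibility conditions for its Riccati equations, the game has a Stackelberg-Nash equilibrium. It is given by (4.3)–(4.7).*

*Proof.* It suffices to find a solution of (4.6). In the notation of [5, Section 4.2], the hypotheses provide a solution of the augmented linear FBSDE there, with $\tilde Y=\tilde P\tilde X+\tilde\varphi$. Let $M$ and $m$ be the expectations of the first two blocks of $\tilde X$. Let $N$ be $\hat P^fM$ plus the expectation of the last block of $\tilde Y$. Let $a$ be the expectation of the first block of the associated control. Taking expectations in the corresponding rows gives (4.6). The coefficients match by the identity

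$$R^{-1}E^\top(\mathrm{id}+PER^{-1}E^\top)^{-1}=\Sigma^{-1}E^\top .$$

Now apply Theorems 4.2 and 4.3. ∎

The same identity shows that (4.3) is the followers' formula of [5].

The next two examples explain why our statements differ from those in [5]. In both, the states are scalar, $G=0$, $B=(1,0)$, $E=(0,1)$, $R=\mathrm{id}$ and $R^l=Q^{11}=1$. All unspecified data vanish. Then (A1)–(A4) hold.

**Example 4.1.** *The set $\mathcal E$ can be empty.* Take $Q^{33}=1$, $Q^{13}=Q^{31}=-1$ and $C^l=6$. By (4.1) and (4.2), a Nash equilibrium requires

$$\ddot M=M-m,\qquad\dot m=6M,\qquad\dot M_T=0 .$$

Thus $\dddot M=\dot M-6M$, whose characteristic roots are $-2$ and $1\pm i\sqrt2$. The solution with $(M_0,\dot M_0,\ddot M_0)=(0,1,0)$ oscillates, so we may choose $T>0$ to be a zero of its derivative.

For this $T$, the value $\dot M_T$ is a linear function of $(M_0,\ddot M_0)=(M_0,M_0-m_0)$ alone. This function is nonzero because the flow is invertible. So for suitable initial states no Nash equilibrium exists. The assertion of [5, Theorem 4.3], that one always exists, treats $\mathbb EX^l$ as given although it depends on $M$.

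**Example 4.2.** *The leader's formula in [5, Theorem 4.8] fails.* Take $T=x_0^l=B^l=H^{l,11}=1$. The leader minimizes $\frac12\mathbb E[\int_0^1(\alpha^l)^2dt+(X_1^l)^2]$ subject to $dX^l=\alpha^ldt$. The optimum is $\alpha^l=-1/2$, with cost $1/4$, in agreement with (4.7).

The hypotheses of [5, Theorem 4.8] hold with $\hat P^f=0$, $\tilde E=0$, $\tilde\varphi=0$ and $\tilde P_t=(3-2t)^{-1}ee^\top$, where $e=(0,1,1,0)^\top$. Its formula gives $(-1/3,-1/3)$ for the pair $(\mathbb E\alpha^l,\alpha^l-\mathbb E\alpha^l)$. The second entry does not have mean zero, and the sum $-2/3$ has cost $5/18>1/4$. The cause is that the two entries are optimized there as unconstrained controls.

## 5 Existence and uniqueness of solutions to graphon-aggregated FBSDEs

### 5.1 Existence and uniqueness

For $\theta=(X,Y,Z)$ with values in $\mathbb R^{3n}$, and for $\eta\in L^2(\mathcal G_T)$, define

$$
\mathcal A^i\theta=A^{i1}X+A^{i2}Y+A^{i3}Z+B^i\,GX\quad(i=1,2,3),\qquad\Gamma\eta=\Gamma^1\eta+\Gamma^2G\eta .
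$$

With these operators, (1.1) is the general linear equation of [5]. All coefficients may depend on $(\omega,u)$. Write $\mathbf A=(A^{ij})$, and let $\mathbf B$ be the block column $(B^i)$.

**(S1)** The coefficients $\mathbf A,\mathbf B$ are bounded and progressive, and $\Gamma^1,\Gamma^2$ are bounded and $\mathcal G_T$-measurable. The data satisfy $b,\sigma,g\in\mathbb H^2$, $\xi\in L^2(\mathcal G_0)$ and $h\in L^2(\mathcal G_T)$.

**(S2)** There is $K_1>0$ such that, for a.e. $(t,\omega)$ and all $\vartheta=(x,y,z)\in L^2_{\mathcal I}$,

$$
\int_I\vartheta^{u\top}\big(\mathbf A_t^u\vartheta^u+\mathbf B_t^u\,Gx^u\big)\lambda(du)\le-K_1\int_I|\vartheta^u|^2\lambda(du),\tag{5.1}
$$

$$
\int_Ix^{u\top}\big(\Gamma^{1,u}x^u+\Gamma^{2,u}Gx^u\big)\lambda(du)\ge0 .\tag{5.2}
$$

In [5], $\xi=x_0$, and the two terms in (5.2) are required to be nonnegative separately. The bounds on $\mathbf B,\Gamma^1,\Gamma^2$ are used there without being listed.

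**Theorem 5.1.** *Under (S1) and (S2), equation (1.1) has a unique solution $(X,Y,Z)\in\mathbb S^2\times\mathbb S^2\times\mathbb H^2$, and*

$$
\mathbb E^\boxtimes\Big[\sup_t|X_t|^2+\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt\Big]\le K\,\mathbb E^\boxtimes\Big[|\xi|^2+|h|^2+\int_0^T\big(|b_t|^2+|\sigma_t|^2+|g_t|^2\big)dt\Big].\tag{5.3}
$$

*The constant $K$ depends only on $T$, $K_1$ and the bounds in (S1).*

We use the Lax–Milgram theorem [14], [2, Corollary 5.8] in the following form. If $\beta$ is a bounded bilinear form on a real Hilbert space and $\beta(\theta,\theta)\ge K_1\|\theta\|^2$ with $K_1>0$, then every bounded linear functional equals $\beta(\theta,\cdot)$ for some $\theta$.

*Proof.* By Lemma 2.1(3), $\mathcal A$ is bounded on $\mathbb H^2$ and $\Gamma$ is bounded on $L^2(\mathcal G_T)$. Applying (S2) for each $(t,\omega)$ and integrating gives

$$
\langle\mathcal A\theta,\theta\rangle\le-K_1\|\theta\|^2,\qquad\mathbb E^\boxtimes[\eta^\top\Gamma\eta]\ge0 .\tag{5.4}
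$$

*Step 1: prescribed coefficients.* For $v=(v^1,v^2,v^3)\in\mathbb H^2$, consider

$$
dX=v^2dt+v^3dW,\quad X_0=\xi,\qquad dY=v^1dt+Z\,dW,\quad Y_T=\Gamma X_T+h .
$$

The process $X$ is an explicit integral. The backward equation says precisely that

$$
Y_t-\int_0^tv^1_s\,ds=\mathbb E^\boxtimes\Big[\Gamma X_T+h-\int_0^Tv^1_s\,ds\ \Big|\ \mathcal G_t\Big],
$$

and that $Z$ is the integrand representing this martingale. So there is a unique solution $(X,Y,Z)=S(v;\xi,h)$, linear in $(v,\xi,h)$. By Doob's inequality and the Itô isometry,

$$
\mathbb E^\boxtimes\Big[\sup_t|X_t|^2+\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt\Big]\le K\big(\|v\|^2+\mathbb E^\boxtimes[|\xi|^2+|h|^2]\big).\tag{5.5}
$$

In particular, $Sv:=S(v;0,0)$ defines a bounded operator on $\mathbb H^2$.

For $(X,Y,Z)=Sv$, apply Itô's formula to $X^\top Y$. The stochastic integral is a martingale because $X,Y\in\mathbb S^2$ and $v^3,Z\in\mathbb H^2$. Therefore

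$$
\langle Sv,v\rangle=\mathbb E^\boxtimes\int_0^T\big(X^\top v^1+Y^\top v^2+Z^\top v^3\big)dt=\mathbb E^\boxtimes[X_T^\top\Gamma X_T]\ge0 .\tag{5.6}
$$

*Step 2: the coupled equation.* Put $v_0=(g,b,\sigma)$ and $\theta_0=S(v_0;\xi,h)$. Equation (1.1) says that $\theta=S(\mathcal A\theta+v_0;\xi,h)$, that is,

$$
\theta-S\mathcal A\theta=\theta_0 .\tag{5.7}
$$

The bilinear form $\beta(\theta,\chi)=\langle\theta-S\mathcal A\theta,-\mathcal A\chi\rangle$ is bounded on $\mathbb H^2$. By (5.4) and (5.6),

$$
\beta(\theta,\theta)=-\langle\theta,\mathcal A\theta\rangle+\langle S\mathcal A\theta,\mathcal A\theta\rangle\ge K_1\|\theta\|^2 .
$$

The Lax–Milgram theorem gives $\theta$ with $\beta(\theta,\chi)=\langle\theta_0,-\mathcal A\chi\rangle$ for all $\chi$. Thus the residual $r=\theta-S\mathcal A\theta-\theta_0$ satisfies $\langle r,\mathcal A\chi\rangle=0$ for all $\chi$. Taking $\chi=r$ and using (5.4) gives $r=0$. So $\theta$ solves (5.7), and by Step 1 it belongs to $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$.

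Every solution of (5.7) satisfies

$$K_1\|\theta\|^2\le\beta(\theta,\theta)=\langle\theta_0,-\mathcal A\theta\rangle\le\|\mathcal A\|\,\|\theta_0\|\,\|\theta\| .$$

By linearity, this proves uniqueness. It also gives $\|\theta\|\le K_1^{-1}\|\mathcal A\|\,\|\theta_0\|$. Applying (5.5) first to $v_0$ and then to $\mathcal A\theta+v_0$ yields (5.3). ∎

### 5.2 Stability estimates

**Theorem 5.2.** *Suppose (S1) and (S2) hold for two graphons $G$ and $G'$, with the same coefficients and data, and let $\theta$ and $\theta'$ be the solutions. Then $\theta-\theta'$ satisfies (5.3) with the right side multiplied by $\|G-G'\|_{\rm op}^2$, for a possibly larger $K$.*

*Proof.* The difference solves (1.1) for the graphon $G$, with data

$$\xi=0,\qquad(g,b,\sigma)=\mathbf B(G-G')X',\qquad h=\Gamma^2(G-G')X_T' .$$

Apply (5.3) to the difference. Bound these data by Lemma 2.1(3), whose proof applies equally to $G-G'$, and then apply (5.3) to $\theta'$. ∎

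Since $\|G-G'\|_{\rm op}\le\|G-G'\|_\infty$, this contains [5, Theorem 5.2].

## 6 Concluding remarks

Under (S1) and (S2), the linear graphon-aggregated FBSDE is a coercive problem on the space of square-integrable adapted processes. Its only probabilistic ingredients, apart from the Fubini framework, are the basic facts of Itô calculus and martingale representation. The graphon enters only as a bounded operator that preserves adaptedness.

The proof uses coercivity in all three variables $(X,Y,Z)$, as provided by (S2). It does not cover the weaker monotonicity conditions of [18] or the nonlinear domination-monotonicity conditions of [7]. For the game, the dependence of the leader's state on the followers creates the additional equation (4.2). Its solvability cannot be deduced from (A1)–(A4) alone.
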